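# A short proof that the Q_BG-value function is piecewise linear and convex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oliehoek, Vlassis and Spaan showed that the finite-horizon Q_BG-value function of a Dec-POMDP with finitely many states, actions and observations is piecewise linear and convex over the joint beliefs. This report gives a proof that does not use the belief-update formula. Multiplying each value by the probability of its history leaves only sums and maxima of linear functions. This one step shows both that Q_BG is a function of the joint belief and that it has the stated shape. We also recall why the discounted backup is a contraction on bounded functions, and give a two-state example in which the optimal Dec-POMDP Q-value function is not a function of the joint belief.

**Keywords:** Dec-POMDPs, delayed communication, value functions, convexity.

## 1 Introduction

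In a decentralized partially observable Markov decision process (Dec-POMDP) [2], several agents share one reward, and each acts on its own observations of a hidden state. Oliehoek and Vlassis [12] introduced the Q_BG-value function as an upper bound on what such a team can achieve. It describes agents whose observations are shared after a delay of one step. Control theorists had studied this information pattern earlier, notably Varaiya and Walrand [15] and Hsu and Marcus [5].

The main theorem of Oliehoek, Vlassis and Spaan [13, Theorem 3.1] states that, for a finite model and a finite horizon, Q_BG is *piecewise linear and convex (PWLC)* over the joint beliefs. This property is also attributed to [5]. The proof in [13] first converts values of histories into values of beliefs. Then, following Smallwood and Sondik [14], it carries a set of vectors backwards through the belief update. The shortest forms of this second step that we know are Krishnamurthy's, written for a single agent [9, Section 2.4.1], [10, Section IV]. The same step is used in recent work on delayed sharing [4, Theorem 3].

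Here we prove the theorem in full, including the conversion to beliefs, without carrying anything through the belief update. We fix one history and weight all later values by their probabilities, so that only one belief ever appears. The weighting itself is an old device. It underlies the sequence form of Koller, Megiddo and von Stengel [8], which Aras and Dutech [1] adapted to Dec-POMDPs, and Hutter's iterative form of expectimax [6]. It is also closely related to the unnormalized beliefs of [10]. Our contribution is the observation that, applied directly to histories, it replaces both halves of the usual proof.

Section 2 fixes the notation. Section 3.1 proves the theorem, and Section 3.2 compares the proof with earlier ones. Sections 4 and 5 give short proofs of two companion results of [13]: the contraction property under discounting, and the failure of the conversion to beliefs when agents do not communicate.

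## 2 Model and definitions

**Definition 2.1** A *Dec-POMDP* with $m$ agents consists of:

- finite nonempty sets $\mathcal S$ of states, $\mathcal A=\times_i\mathcal A_i$ of joint actions and $\mathcal O=\times_i\mathcal O_i$ of joint observations;
- transition probabilities $T(s'|s,\mathbf a)$ and observation probabilities $O(\mathbf o|\mathbf a,s')$;
- real rewards $R(s,\mathbf a)$ and a discount factor $\gamma\in(0,1]$.

The process starts from a distribution $b^0\in\mathcal P(\mathcal S)$ and runs for $h$ steps. The finite-horizon setting of [13] is the case $\gamma=1$.

**Definition 2.2** A *history* $\theta$ is a finite sequence of pairs $\mathbf{ao}$ of a joint action and a joint observation. We write $|\theta|$ for the number of pairs, $\emptyset$ for the empty history and $\theta\eta$ for concatenation. If $\theta$ has positive probability, its *joint belief* $b^\theta(s)=P(s|\theta)$ is the conditional distribution of the current state.

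Actions are inputs in all probabilities. Thus $P(\eta|\theta)$ is the probability, given $\theta$, that taking the actions of $\eta$ produces the observations of $\eta$. The probability that this happens and the final state is $s'$ is written $P(s',\eta|\theta)$. Conditioning on the current state, the Markov property gives

$$P(s',\eta|\theta)=\sum_s b^\theta(s)\,P(s',\eta|s),\tag{2.1}$$

where $P(s',\eta|s)$ refers to the process started in $s$ and is determined by $T$ and $O$. Throughout, a term multiplied by a zero probability is zero.

A *joint Bayesian-game policy* $\beta$ is a tuple of maps $\beta_i:\mathcal O_i\to\mathcal A_i$, and $\beta(\mathbf o)=\langle\beta_1(o_1),\dots,\beta_m(o_m)\rangle$. There are finitely many such $\beta$.

**Definition 2.3** The *Q_BG-value function* is defined on histories of positive probability by $Q_{\mathrm B}(\theta,\mathbf a)=0$ for $|\theta|=h$ and, for $|\theta|<h$,

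$$Q_{\mathrm B}(\theta,\mathbf a)=\sum_{s}P(s|\theta)R(s,\mathbf a)+\gamma\max_\beta\sum_{\mathbf o}P(\mathbf o|\theta,\mathbf a)\,Q_{\mathrm B}(\theta\mathbf{ao},\beta(\mathbf o)).\tag{2.2}$$

Its *belief form* with $n$ steps to go is defined for every $b\in\mathcal P(\mathcal S)$ by $Q^0_{\mathrm B}=0$ and

$$Q^n_{\mathrm B}(b,\mathbf a)=R(b,\mathbf a)+\gamma\max_\beta\sum_{\mathbf o}P(\mathbf o|b,\mathbf a)\,Q^{n-1}_{\mathrm B}(b^{\mathbf{ao}},\beta(\mathbf o)).\tag{2.3}$$

Here $R(b,\mathbf a)=\sum_s b(s)R(s,\mathbf a)$, while $P(\mathbf o|b,\mathbf a)$ and $b^{\mathbf{ao}}$ are the probability and the joint belief of the history $\mathbf{ao}$ when $b^0=b$.

For $\gamma=1$ these are equations (2.5) and (3.1) of [13]. We do not assume that they agree.

**Definition 2.4** A function on $\mathcal P(\mathcal S)$ is *PWLC* if it has the form $b\mapsto\max_{v\in\mathcal V}b\cdot v$ for a finite nonempty set $\mathcal V\subset\mathbb R^{\mathcal S}$.

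If two PWLC functions have vector sets $\mathcal U$ and $\mathcal V$, their maximum has the vector set $\mathcal U\cup\mathcal V$, and their sum has the vector set $\{u+v:u\in\mathcal U,\ v\in\mathcal V\}$. Hence *any function built from linear functions by finitely many sums and maxima is PWLC.*

## 3 Finite horizon

### 3.1 Q_BG is a PWLC function of the joint belief

**Theorem 3.1** *In any Dec-POMDP as in Definition 2.1, the function $Q^n_{\mathrm B}(\cdot,\mathbf a)$ is PWLC on all of $\mathcal P(\mathcal S)$, for every $n\ge0$ and every $\mathbf a$. Moreover,*

$$Q_{\mathrm B}(\theta,\mathbf a)=Q_{\mathrm B}^{h-|\theta|}(b^\theta,\mathbf a)$$

*for every $b^0$, every finite $h$ and every history $\theta$ of positive probability with $|\theta|\le h$.*

**Proof** Fix such a history $\theta$ and let $n=h-|\theta|$. For each continuation $\eta$ with $|\eta|\le n$, put

$$W(\eta,\mathbf a)=\gamma^{|\eta|}P(\eta|\theta)\,Q_{\mathrm B}(\theta\eta,\mathbf a),\qquad r_{\eta,\mathbf a}(s)=\gamma^{|\eta|}\sum_{s'}P(s',\eta|s)R(s',\mathbf a).$$

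For $|\eta|=n$ we have $W(\eta,\mathbf a)=0$. For $|\eta|<n$, write (2.2) at the history $\theta\eta$ and multiply it by $\gamma^{|\eta|}P(\eta|\theta)$. This factor is nonnegative and independent of $\beta$, so it passes through the maximum. By the chain rule,

$$P(\eta|\theta)P(s'|\theta\eta)=P(s',\eta|\theta),\qquad P(\eta|\theta)P(\mathbf o|\theta\eta,\mathbf a)=P(\eta\mathbf{ao}|\theta).$$

Using (2.1) in the reward term, we obtain

$$W(\eta,\mathbf a)=b^\theta\cdot r_{\eta,\mathbf a}+\max_\beta\sum_{\mathbf o}W(\eta\mathbf{ao},\beta(\mathbf o)).\tag{3.1}$$

This also holds when $P(\eta|\theta)=0$, since every term is then zero.

Unfolding (3.1) from $\eta=\emptyset$ writes $Q_{\mathrm B}(\theta,\mathbf a)=W(\emptyset,\mathbf a)$ as a finite expression of sums and maxima of linear functions of $b^\theta$. The shape of this expression depends only on $n$ and $\mathbf a$, and the vectors $r_{\eta,\mathbf a}$ do not involve $\theta$, $b^0$ or $h$. Therefore

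$$Q_{\mathrm B}(\theta,\mathbf a)=f^{h-|\theta|}(b^\theta,\mathbf a),\tag{3.2}$$

where the functions $f^n(\cdot,\mathbf a)$ are PWLC and are the same for all $\theta$, $b^0$ and $h$.

Finally, let $b$ be any belief and let $n\ge1$. Take $b^0=b$, $h=n$ and $\theta=\emptyset$ in (2.2), and substitute (3.2) on both sides. The result is (2.3) with $f$ in place of $Q_{\mathrm B}$. Since $f^0=0$, it follows that $f^n=Q^n_{\mathrm B}$ for all $n$. □

For example, with three steps to go the expression is

$$Q^3_{\mathrm B}(b,\mathbf a)=b\cdot r_{\emptyset,\mathbf a}+\max_\beta\sum_{\mathbf o}\Big(b\cdot r_{\mathbf{ao},\,\beta(\mathbf o)}+\max_{\beta'}\sum_{\mathbf o'}b\cdot r_{\mathbf{ao}\beta(\mathbf o)\mathbf o',\,\beta'(\mathbf o')}\Big).$$

The same $b$ occurs at every depth.

### 3.2 Comparison with earlier proofs

The shortest earlier route to Theorem 3.1 that we know replaces the vector construction of [13] by the argument of [9]. It has four steps.

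1. Derive the belief update $b^{\theta\mathbf{ao}}=M_{\mathbf{ao}}b^\theta/P(\mathbf o|b^\theta,\mathbf a)$, where $M_{\mathbf{ao}}$ is a matrix built from $T$ and $O$.
2. Use the update in an induction showing that (2.2) agrees with (2.3).
3. In a second induction, insert the update into the vector representation of $Q_{\mathrm B}^{n-1}$, cancel the denominator, and absorb $M_{\mathbf{ao}}$ into the vectors.
4. Use the closure of PWLC functions under sums and maxima.

The proof above keeps step 4 and replaces steps 1–3 by the identity (3.1), from which the belief recursion follows by substitution. Steps 3 and 4 already take only a few lines in [9], so the saving over that argument is in ingredients more than in length. We need no update formula, no change of variable inside a value function, and no separate lemma on sufficiency of the belief.

The update is not used implicitly either. At $\theta=\emptyset$, equation (2.1) is just the law of total probability. The derivation of (3.1) therefore shows, unchanged, that $Q_{\mathrm B}(\emptyset,\mathbf a)$ is PWLC in $b^0$ even when transitions and observations depend on the whole past. For such processes there is in general no update rule on $\mathcal P(\mathcal S)$.

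The other routes we know each need an additional construction:

- The homogeneity argument [10] performs step 3 by extending the value function to the positive orthant. One must check that the extension is homogeneous and agrees with the original.
- The policy-tree argument of Kaelbling, Littman and Cassandra [7] defines policies and their values. One must show that the recursion computes the largest of these values.
- The common-information approach of Nayyar, Mahajan and Teneketzis [11] builds an equivalent POMDP on a larger state space. The single-agent theorem is then still needed.

## 4 Infinite horizon Q_BG

This section uses the standard argument for discounted dynamic programming [3]. We include it because it also gives [13, Theorem 4.1] in the form stated there.

### 4.1 The backup is a contraction

Let $\gamma<1$. For a bounded function $Q:\mathcal P(\mathcal S)\times\mathcal A\to\mathbb R$, define

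$$GQ(b,\mathbf a)=\max_\beta\sum_{\mathbf o}P(\mathbf o|b,\mathbf a)\,Q(b^{\mathbf{ao}},\beta(\mathbf o)),\qquad H_{\mathrm B}Q=R+\gamma\,GQ.$$

Write $\|\cdot\|$ for the supremum norm. The distance used in [13, equation (4.9)] is $d(Q,Q')=\|GQ-GQ'\|$.

**Theorem 4.1** *For $\gamma<1$, the backup $H_{\mathrm B}$ contracts bounded functions by the factor $\gamma$, both in $d$ and in the supremum norm:*

$$d(H_{\mathrm B}Q,H_{\mathrm B}Q')\le\|H_{\mathrm B}Q-H_{\mathrm B}Q'\|=\gamma\,d(Q,Q')\le\gamma\|Q-Q'\|.$$

**Proof** If every value of a function changes by at most $\varepsilon$, then so does every average of its values, and so does a maximum of such averages. Hence $d(Q,Q')\le\|Q-Q'\|$ for all bounded $Q$ and $Q'$, which gives both inequalities. The equality holds because $R$ cancels. □

### 4.2 The fixed point is a limit of PWLC functions

The bounded functions are complete in the supremum norm. By Banach's fixed-point theorem, $H_{\mathrm B}$ has a unique bounded fixed point $Q^\infty_{\mathrm B}$. It satisfies $\|Q^\infty_{\mathrm B}\|\le\|R\|+\gamma\|Q^\infty_{\mathrm B}\|$. Since (2.3) says that $Q^n_{\mathrm B}=H_{\mathrm B}^n0$, we get

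$$\|Q^\infty_{\mathrm B}-Q^n_{\mathrm B}\|\le\gamma^n\|Q^\infty_{\mathrm B}\|\le\frac{\gamma^n\|R\|}{1-\gamma}.$$

By Theorem 3.1, each $Q^\infty_{\mathrm B}(\cdot,\mathbf a)$ is thus a uniform limit of PWLC functions.

## 5 The value function Q* without communication

Let $\gamma=1$, and let $\pi^*$ be an optimal deterministic joint policy in which each agent uses only its own actions and observations. The optimal Dec-POMDP Q-value function is zero for $|\theta|=h$. For $|\theta|<h$ it is given by

$$Q^*(\theta,\mathbf a)=R(b^\theta,\mathbf a)+\sum_{\mathbf o}P(\mathbf o|\theta,\mathbf a)\,Q^*(\theta\mathbf{ao},\pi^*(\theta\mathbf{ao})).$$

The weighting of Section 3 can be applied here too, but the resulting expression depends on $\theta$ through $\pi^*$. The next statement is [13, Lemma 5.1], argued there with the Dec-Tiger problem. We use a smaller example whose values can be read off.

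**Lemma 5.1** *There is a Dec-POMDP with two agents, two states and $h=3$ in which two histories of equal length have the same joint belief but different $Q^*$-values for the same joint action.*

**Proof** The state is a bit that never changes and equals $0$ with probability $4/5$. Agent 1 has a single action and observes the bit exactly. Agent 2 observes it correctly with probability $3/4$, independently after each step. At each step agent 2 guesses the bit. The reward is $1$ for a correct guess and $0$ otherwise.

Guesses affect neither states nor observations, so an optimal policy always guesses the bit that agent 2 finds more likely. Its odds for $0$ against $1$ are $4:9$ after two observations of $1$, and at least $4:3$ in all other cases. So it guesses $0$ unless it has observed $1$ twice.

Consider the two histories of length one in which the guess was $0$ and agent 1 observed $0$. Both joint beliefs are concentrated on the state $0$. If agent 2 observed $0$, the $Q^*$-value of guessing $0$ is $1+1$. If it observed $1$, the value is $1+3/4$. □
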